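# Deflated Conjugate Gradients: Storage, Clustering and the Worst-Case Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deflated CG method relies on a subspace that is computed beforehand and stored with finite accuracy. Suppose that an $n\times n$ matrix has condition number at most $\kappa$ and at most $m$ small eigenvalues, with $m/n\le 1/4$ fixed. A perturbation bound of Kahl and Rittich then guarantees fast convergence from order $m^2\log\kappa$ stored bits.

We determine how far this requirement can be lowered. Let the subspace be chosen from a family of $\exp(cm^2/\log\kappa)$ subspaces of dimension at most $n/2$, fixed in advance. This takes fewer bits by a factor of order $\log^2\kappa$, and the worst-case effective condition number remains of order $\kappa$. Nevertheless, with the best family, the worst-case number of iterations for a fixed error reduction is $\kappa^{\alpha+o(1)}$, where $\alpha\in(0,1/2)$ solves $\alpha\tan(\pi\alpha)=\pi/(2c)$. The result holds for real matrices, in exact arithmetic and without a further preconditioner, with $n\to\infty$ before $\kappa\to\infty$.

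The upper bound is a random construction that gathers the small eigenvalues into narrow clusters. The lower bound combines eigenvalue repulsion with a sharp estimate for Green's functions.

## 1. Introduction

Let
$$Ax=b$$
be a linear system with a symmetric positive definite matrix $A\in\mathbb R^{n\times n}$, to be solved for many right hand sides. If $A$ has condition number $\kappa$, the conjugate gradient (CG) method reduces the error by a fixed factor in $O(\sqrt\kappa)$ iterations. Deflation [6, 15] lowers this count by solving directly on a subspace $\mathcal S$, which is usually spanned by approximate eigenvectors [18].

Assume that the spectrum of $A$ lies in $[1/\kappa,1]$ and that at most $m$ eigenvalues are below $1/K$. Let $\theta$ be the largest principal angle between an $m$-dimensional subspace $\mathcal S$ and the invariant subspace of the $m$ smallest eigenvalues. Kahl and Rittich [11, Proposition 4.3] showed that the effective condition number of the deflated matrix satisfies
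$$\kappa_{\rm eff}\le\big(\sqrt K+\sqrt\kappa\,\sin\theta\big)^2. \tag{1}$$
Hence eigenvectors of limited accuracy suffice. Related perturbation bounds are given in [9, 20], and compressed eigenvectors are used in lattice QCD [3].

To ask how far the accuracy can be reduced, one needs a measure that does not presuppose eigenvectors. We count bits. A storage format with $s$ bits is a family $\mathcal F$ of at most $2^s$ subspaces, and for each matrix the best member may be used.

After a short review in Section 2, we show in Section 3 that the dependence on $s$ obtained from (1) is optimal for the effective condition number. The number of iterations behaves differently. For $c>0$ define $\alpha(c)\in(0,1/2)$ by
$$\alpha\tan(\pi\alpha)=\frac{\pi}{2c}. \tag{2}$$
Let $K$ and $m/n\le1/4$ be fixed, and let $n\to\infty$ and then $\kappa\to\infty$.

First, in Section 4, we find a family of at most $\exp(cm^2/\log\kappa)$ subspaces with which $\kappa^{\alpha(c)+o(1)}$ iterations suffice for every matrix. The subspaces have dimension only $O(m/\log^3\kappa)$.

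Second, in Section 5, we prove that every family of this size needs $\kappa^{\alpha(c)-o(1)}$ iterations for some matrix. This holds for subspaces of any dimension up to $n/2$, although the inner systems are solved exactly and at no cost.

The closest published results that we know concern polynomials on a prescribed spectrum. Musco, Musco and Sidford [14, Theorem 3] give unions of tiny intervals on which degree $\Omega(\kappa^{1/5})$ is needed. Kelner et al. [12] treat spectra with several scales by means of Green's functions, following [7]. The lower bounds for general matrix–vector algorithms in [5] allow no stored information about $A$. In our problem the stored information changes the spectrum, and the task is to find the best change.

Throughout, $K\ge1$, $0<\gamma\le 1/4$, $0<\tau<1$ and $c>0$ are fixed. Logarithms are natural, and
$$m=\lfloor\gamma n\rfloor,\qquad \ell=\log\kappa .$$
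We denote by $\mathcal A$ the set of real symmetric $n\times n$ matrices with spectrum in $[1/\kappa,1]$ and at most $m$ eigenvalues below $1/K$. We always take $\kappa$ large and then $n$ large in terms of $\kappa$. The symbol $o(\cdot)$ refers to $\kappa\to\infty$, and implied constants depend only on fixed parameters. "With high probability" means with probability tending to one as $n\to\infty$ for fixed $\kappa$. The Euclidean and spectral norms are written $\|\cdot\|$.

## 2. Review of Deflated CG

Let the columns of $V$ and $Q$ be orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$, and put $\pi_A=V(V^TAV)^{-1}V^TA$. Deflated CG computes $\pi_Ax$ directly and applies CG to
$$A(I-\pi_A)\hat x=(I-\pi_A)^Tb .$$
Let $T(A,\mathcal S)$ be the smallest number of iterations that reduces the $A$-norm of its initial error by the factor $\tau$ for every right hand side. We write
$$H=A^{-1},\qquad H_{\mathcal S}=Q^THQ,$$
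and call $H_{\mathcal S}$ the compression of $H$ to $\mathcal S^\perp$. The following lemma is known.

**Lemma 2.1.** *The nonzero eigenvalues of $A(I-\pi_A)$ are the reciprocals of the eigenvalues of $H_{\mathcal S}$. The number $T(A,\mathcal S)$ is the least degree of a real polynomial $p$ with $p(0)=1$ and $|p|\le\tau$ at these reciprocals.*

*Proof.* The matrices $A(I-\pi_A)$ and $QH_{\mathcal S}^{-1}Q^T$ both vanish on $\mathcal S$ and map $A^{-1}Q$ to $Q$, so they are equal (cf. [16] and [11, Lemma 3.2]). Thus deflated CG is CG for $H_{\mathcal S}^{-1}$, with the same energy norm of the error. By Greenbaum's theorem [10], the worst-case error reduction of CG equals the minimax value of the residual polynomials on the spectrum. ∎

In particular, $\kappa_{\rm eff}$ is the condition number of $H_{\mathcal S}$.

We recall some potential theory [17]. Let $E\subset(0,\infty)$ be a finite union of nondegenerate compact intervals. Its Green's function with pole at infinity vanishes on $E$ and is positive and harmonic elsewhere. It has the form
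$$g_E(z)=g_E(0)+\int\log|1-z/\zeta|\,d\nu(\zeta), \tag{3}$$
where $\nu$ is the equilibrium probability measure of $E$. We use logarithmic polar coordinates and write
$$g(x,\vartheta)=g_E(e^{x+i\vartheta}),\qquad u=\log g .$$
Off $E$ we have $u_{xx}+u_{\vartheta\vartheta}=-|\nabla u|^2$. Harnack's inequality gives $|\nabla u|\le2/R$ at distance $R$ from the zero set of $g$.

We also use that a $p\times d$ standard Gaussian matrix with $p\ge d$ has all singular values in
$$\big[\sqrt p-\sqrt d-t,\ \sqrt p+\sqrt d+t\big] \tag{4}$$
with probability at least $1-2e^{-t^2/2}$; see [4].

## 3. Storage and the Effective Condition Number

The $m$-dimensional subspaces of $\mathbb R^n$ have a $\theta$-net with $(C/\theta)^{m(n-m)}$ elements, where $C$ is absolute [19]. With such a net as $\mathcal F$, the bound (1) gives
$$\kappa_{\rm eff}\le 2K+2C^2\kappa\,|\mathcal F|^{-2/(m(n-m))}. \tag{5}$$
A standard volume argument shows that no family of $m$-dimensional subspaces improves the second term by more than a constant factor.

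**Proposition 3.1.** *Let $\mathcal F$ be a finite family of subspaces of dimension at most $k\le n/2$. There is an $A\in\mathcal A$ such that*
$$\kappa_{\rm eff}\ge\frac{\kappa}{48}\,|\mathcal F|^{-2/(m(n-k))}\qquad\text{for all }\mathcal S\in\mathcal F .$$

*Proof.* Let $H=I+\frac\kappa{8n}ZZ^T$, where $Z$ is an $n\times m$ standard Gaussian matrix. By (4), $A\in\mathcal A$ with high probability. The matrix $H_{\mathcal S}$ has the eigenvalue $1$, so $\kappa_{\rm eff}\ge\frac{\kappa}{8nm}\|Q^TZ\|_F^2$.

Put $D=m(n-k)$ and $\rho=\frac13|\mathcal F|^{-2/D}$. The $\chi^2$ tail bound gives
$$\mathbb P\big(\|Q^TZ\|_F^2\le\rho D\big)\le(e\rho)^{D/2}=(e/3)^{D/2}/|\mathcal F|.$$
A union bound over $\mathcal F$ finishes the proof. ∎

Thus order $m^2\log\kappa$ bits are needed to lower the worst-case $\kappa_{\rm eff}$ by a power of $\kappa$. We now turn to much smaller families.

**Definition 3.2.** Let
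$$T_n(\kappa,c)=\min_{\mathcal F}\ \max_{A\in\mathcal A}\ \min_{\mathcal S\in\mathcal F}\ T(A,\mathcal S),$$
where $\mathcal F$ ranges over the families of at most $\exp(cm^2/\ell)$ subspaces of dimension at most $n/2$.

## 4. Clustering by Deflation

The converse interlacing theorem of Fan and Pall [8] implies that a compression can merge groups of neighbouring eigenvalues. We need to know how much such clusters help CG and how many subspaces produce them. Fix $0<c'<c$. We start with the first question.

**Lemma 4.1.** *Let $x_j\in[-\ell,0]$ and $G_j\in[\ell,\ell^4]$ be finitely many numbers with $\sum_j1/G_j\le(1+o(1))\,\ell/(2c')$, and let*
$$E=\bigcup_j\{e^x:|x-x_j|\le e^{-G_j}\}.$$
*There is a polynomial $p$ of degree at most $\kappa^{\alpha(c')+o(1)}$ with $p(0)=1$ and $|p|\le\tau$ on $E\cup[1/(K+2),1]$.*

*Proof.* We first bound $g_E(0)$ from below. Put $x_-=-\ell-2$, $x_+=2$ and
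$$\Lambda=u(x_+,\pi)-u(x_-,\pi),\qquad U(\vartheta)=\frac1{\ell+4}\int_{x_-}^{x_+}u_\vartheta(x,\vartheta)\,dx .$$
On the lines $x=x_\pm$ we have $|\nabla u|\le2$. By symmetry, $U(\pi)=0$.

Let $\alpha(c')<\beta<\beta'<1/2$, and suppose that $\Lambda\ge\beta'\ell$. Integrate $u_{xx}+u_{\vartheta\vartheta}=-|\nabla u|^2$ in $x$. Since $\int u_x\,dx=\Lambda+O(1)$, the Cauchy–Schwarz inequality gives $-U'\ge U^2+\beta^2$ on $(0,\pi]$ for large $\ell$. Hence
$$U(1/\ell)\ge\beta\tan\big(\beta(\pi-1/\ell)\big). \tag{6}$$

Let $\chi_j$ be $0$ within distance $2e^{-G_j}$ of $(x_j,0)$, be $1$ beyond distance $1/\ell$, and be linear in the logarithm of the distance in between. For $\chi=\min_j\chi_j$ we have Picone's inequality
$$\operatorname{div}(\chi^2\nabla u)=2\chi\nabla\chi\cdot\nabla u-\chi^2|\nabla u|^2\le|\nabla\chi|^2 .$$
Integration over $[x_-,x_+]\times[-1/\ell,1/\ell]$ yields
$$2(\ell+4)\,U(1/\ell)\le\sum_j\frac{2\pi}{G_j-\log2\ell}+O(1/\ell).$$
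Thus $U(1/\ell)\le\pi/(2c')+o(1)$, which contradicts (6) and (2). Therefore $\Lambda\le(\alpha(c')+o(1))\ell$.

As $E\subset[1/(2\kappa),2]$, we have $g_E(-e^2)\ge1$, and Harnack's inequality gives $g_E(0)\ge\frac12g_E(-e^{x_-})$. It follows that
$$g_E(0)\ge\kappa^{-\alpha(c')-o(1)}.$$

Now let $T=\lceil\ell^5/g_E(0)\rceil$. Cut the convex hull of $E$ at points $\zeta_1<\dots<\zeta_{T-1}$ into $T$ pieces of equal $\nu$-mass, and put $p_0(\lambda)=\prod_j(1-\lambda/\zeta_j)$.

Let $\lambda\in E$ lie in the piece $J$. Bound $\log|\lambda-\zeta_j|$ from above by its average over the adjacent piece on the side away from $J$. Bound $\log\zeta_j$ from below by its average over the piece to the left of $\zeta_j$. With (3) this gives
$$\log|p_0(\lambda)|\le-Tg_E(0)+\log2-T\int_J\log|\lambda-\zeta|\,d\nu(\zeta).$$
Each component of $E$ has length at least $l_0=e^{-\ell^4}/\kappa$, and on it $\nu$ is dominated by the arcsine measure of that component. Hence $\nu([\lambda-s,\lambda+s])=O(\sqrt{s/l_0})$. The last term above is therefore at most
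$$\int_0^1\min\big\{1,\,O(T\sqrt{s/l_0})\big\}\,\frac{ds}{s}=O(\ell^4),$$
so $|p_0|\le\tau$ on $E$.

On $[0,1]$ we have $|p_0|\le(2\kappa)^T$. Multiplying $p_0$ by $(1-\lambda)^{T'}$ with a suitable $T'=O(\ell T)$ gives $p$. ∎

For the construction we use the parameters
$$k_0=\lfloor n/\ell^3\rfloor,\qquad k_1=\lfloor n/\ell^6\rfloor,\qquad q=\lfloor2c'm/\ell^5\rfloor,$$
$$\delta_1=e^{-\ell^3},\qquad\delta_0=\delta_1^2,\qquad\delta=e^{-\ell^4}.$$
Fix $A\in\mathcal A$. Call a real number $s$ *crowded* if more than $k_0/2$ eigenvalues of $H$ lie in $(s-\delta_1,s+\delta_1)$. A maximal $2\delta_1$-separated set of crowded points has $O(\ell^3)$ elements. Let $\mathcal H$ be the union of the open intervals of radius $2\delta_1$ around them. It contains all crowded points.

The set $\mathcal H$ is harmless in Lemma 4.1. The next lemma, an estimate of Wegner type, shows that a random compression disperses all other clusters.

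**Lemma 4.2.** *Let $\mathcal S_0$ be a uniformly random subspace of dimension $k_0$. With high probability, uniformly in $A$, every $s\in[1,2\kappa]\setminus\mathcal H$ has at most $n/\kappa$ eigenvalues of $H_{\mathcal S_0}$ within distance $\delta_0$.*

*Proof.* The set of such $s$ has a $\delta_0$-net whose size is bounded independently of $n$. So it suffices to treat a single $s$ and the distance $2\delta_0$.

We may assume that $H-sI=\operatorname{diag}(t_a)$. Let $\mathcal S_0^\perp$ be the range of an $n\times(n-k_0)$ standard Gaussian matrix $Z$ with rows $z_a^T$, and put
$$S=\sum_at_az_az_a^T,\qquad\Sigma=\sum_a|t_a|z_az_a^T,\qquad\rho=10n\delta_0 .$$
Let $N$ be the number of eigenvalues of $S$ in $[-\rho,\rho]$. By (4), the following two statements hold with high probability:

- $\|Z\|^2\le5n$, so that $N$ bounds the count in question;
- $\lambda_{\min}(\Sigma)\ge\delta_1k_0^2/(25n)$, because $|t_a|\ge\delta_1$ for at least $n-k_0/2$ rows.

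Choose a smooth nondecreasing function $f$ with $|f|\le2$, with compactly supported derivative, and with $f(x)=x/\rho$ on $[-\rho,\rho]$. Let $f_{ij}\ge0$ be its divided differences at the eigenvalues of $S$. In an eigenbasis of $S$,
$$\operatorname{div}_{z_a}\big(f(S)z_a\big)=\operatorname{tr}f(S)+t_a\sum_{i,j}f_{ij}\,z_{ai}^2+t_a\sum_if_{ii}\,z_{ai}^2 .$$
By Gaussian integration by parts, its expectation is $\mathbb E\,z_a^Tf(S)z_a$. Multiplying by $\operatorname{sign}t_a$ and summing over $a$, we obtain
$$\mathbb E\big[N^2\lambda_{\min}(\Sigma)\big]/\rho\le\mathbb E\sum_{i,j}f_{ij}\Sigma_{ii}\le4n^2 .$$
For large $n$ this gives $\mathbb EN=O(n\ell^3\sqrt{\delta_1})\le n/(2\kappa)$. Replacing one row of $Z$ changes $N$ by at most $2$, so the bounded differences inequality finishes the proof. ∎

Next we show that a single deflation vector can create many prescribed eigenvalues while most of its coordinates stay free.

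**Lemma 4.3.** *Let $C$ be symmetric with spectrum in $[1,\kappa]$. Let*
$$a_0<s_1<a_1<\dots<s_p<a_p,$$
*where the $a_j$ are eigenvalues of $C$ and the $s_l$ have distance at least $\delta_0$ from the spectrum. Choose a unit eigenvector for each $a_j$, called a pivot.*

*Then every $w$ orthogonal to the pivots with $\|w\|\le\delta_0/(2\kappa)$ can be completed, by adding a combination of pivots, to a unit vector $v$ such that $s_1,\dots,s_p$ are eigenvalues of the compression of $C$ to $v^\perp$.*

*Proof.* By interlacing,
$$R(x)=\frac{\prod_l(x-s_l)}{\prod_j(x-a_j)}=\sum_j\frac{\pi_j}{x-a_j},\qquad\pi_j>0,\quad\sum_j\pi_j=1 .$$
Moreover $1/R(x)=x-\bar a-\sum_l\beta_l/(x-s_l)$ with $\beta_l>0$. Expansion at infinity shows that $\sum_l\beta_l$ is the variance of the $a_j$ under the weights $\pi_j$, hence at most $\kappa^2$. Since $1/R$ vanishes at $a_j$,
$$\Theta_j(x):=\frac1{R(x)(x-a_j)}=1+\sum_l\frac{\beta_l}{(x-s_l)(a_j-s_l)} .$$
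So $|\Theta_j|\le1+\kappa^2/\delta_0^2$ on the spectrum of $C$. For $f=1$ and for $f(x)=1/(x-s_l)$, partial fractions give
$$\sum_j\pi_j\Theta_j(x)f(a_j)=f(x).$$

Give the $j$th pivot a coefficient whose square is $\pi_j\big(1-w^T\Theta_j(C)w\big)$. This number is positive. For the functions $f$ above we then have $v^Tf(C)v=\sum_j\pi_jf(a_j)$. Thus $\|v\|=1$ and $v^T(C-s_lI)^{-1}v=-R(s_l)=0$. The vectors $(C-s_lI)^{-1}v$ are the required eigenvectors. ∎

**Lemma 4.4.** *Let $\mathcal S$ be a uniformly random subspace of dimension $k_0+k_1+q$. With probability at least $\exp(-(c'+o(1))m^2/\ell)$ there are $t\le(1+o(1))\ell^5/(2c')$ points $s_j$ such that every eigenvalue of $H_{\mathcal S}$ lies within $4\kappa\delta$ of*
$$[1,K+1]\cup\mathcal H\cup\{s_1,\dots,s_t\}. \tag{7}$$

*Proof.* Draw $\mathcal S_0$ first, and assume that the conclusion of Lemma 4.2 holds. Put $C=H_{\mathcal S_0}$ and $d=n-k_0$. The rest of $\mathcal S$ is given by a uniformly random $d\times(k_1+q)$ matrix $V$ with orthonormal columns.

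*Cut points.* Choose $s_1\in[K,K+1]\setminus\mathcal H$. At most $m$ eigenvalues of $C$ exceed $s_1$. As further points take every $q$th of these eigenvalues, unless it lies in $\mathcal H$, and all endpoints above $s_1$ of components of $\mathcal H$. This gives points $s_1<\dots<s_t$ outside $\mathcal H$, with
$$t\le m/q+O(\ell^3).$$
They cut the real line into $t+1$ open intervals. Each interval other than the first is a component of $\mathcal H$ or contains fewer than $q$ eigenvalues.

*Exact solutions.* We construct many matrices $V_0$ for which the spectrum of the compression lies in the set (7). At most $tn/\kappa\le k_1$ eigenvalues of $C$ are within $\delta_0$ of a cut point. As the first $k_1$ columns take fixed eigenvectors of $C$ that include all of theirs. Call the remaining eigenvalues active, and group them by the $t+1$ intervals.

Each of the next $q$ columns is chosen by Lemma 4.3, within the active eigenspace of the current compression. We use one pivot from each nonempty group and one cut point between any two consecutive nonempty groups. The eigenvectors created at the cut points become inactive. They persist, because all later columns are orthogonal to them.

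By interlacing, the new eigenvalue in the gap between two groups is the prescribed cut point. Hence each nonempty group loses one member, and its other members stay in its previous convex hull. The distance $\delta_0$ from the cut points is therefore preserved. After $q$ steps the only groups left lie in $[1,K+1]\cup\mathcal H$.

*Counting.* In step $r$ the vector $w$ ranges over a ball of radius $\delta_0/(2\kappa)$ and dimension at least
$$d_r=d-k_1-r(t+1)>0 .$$
This ball contains at least $(\delta_0/(4\kappa\delta))^{d_r}$ points at mutual distance at least $2\delta$. Branching over these points in each step gives matrices $V_0$ that are $2\delta$-separated, as one sees from the first column in which two of them differ.

The $d\times(k_1+q)$ matrices with orthonormal columns are covered by at most $(3/\delta)^{d(k_1+q)}$ open $\delta$-balls centred at such matrices, and all such balls have the same probability. So $V$ is within $\delta$ of some $V_0$ with probability at least
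$$P=(\delta/3)^{d(k_1+q)}\prod_{r=1}^q\Big(\frac{\delta_0}{4\kappa\delta}\Big)^{d_r}.$$
The factors $\delta^{\pm dq}$ cancel, and we obtain
$$-\log P\le\ell^4(t+1)\frac{q(q+1)}2+O(nk_1\ell^4+nq\ell^3)\le(c'+o(1))\frac{m^2}\ell .$$

Finally, $\|V-V_0\|<\delta$ implies that $(I-VV^T)C(I-VV^T)$ is within $4\kappa\delta$ of the corresponding matrix for $V_0$. Weyl's inequality gives the claim. ∎

The lemmas combine by Shannon's random coding argument.

**Theorem 4.5.** *There is a family $\mathcal F$ of at most $\exp(cm^2/\ell)$ subspaces of dimension $O(m/\ell^3)$ such that every $A\in\mathcal A$ has an $\mathcal S\in\mathcal F$ with*
$$T(A,\mathcal S)\le\kappa^{\alpha(c)+o(1)}.$$

*Proof.* The set $\{A^{-1}:A\in\mathcal A\}$ contains a $\delta$-net with at most $(3\kappa/\delta)^{n^2}$ elements. Draw $\lfloor\exp(cm^2/\ell)\rfloor$ independent subspaces as in Lemma 4.4. For a given net point, all of them fail with probability at most
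$$\exp\big(-e^{(c-c'-o(1))m^2/\ell}\big).$$
Hence some family serves all net points.

Passing from a net point to a general $H$ moves the eigenvalues of $H_{\mathcal S}$ by at most $\delta$. So for each $A$ there is an $\mathcal S$ for which the reciprocals of these eigenvalues lie in $E\cup[1/(K+2),1]$, with $E$ as in Lemma 4.1. Here $E$ has at most $t$ intervals with $G_j=\ell^4-O(\ell)$ and $O(\ell^3)$ intervals with $G_j=\ell^3-O(1)$. Thus
$$\sum_j1/G_j\le(1+o(1))\,\ell/(2c').$$
Lemmas 2.1 and 4.1 give the exponent $\alpha(c')$. As $c'<c$ was arbitrary and $\alpha$ is continuous, the theorem follows. ∎

## 5. Optimality of the Exponent

Let $Z$ be an $n\times m$ standard Gaussian matrix, and define $A$ by
$$A^{-1}=I+ZDZ^T,\qquad D=\operatorname{diag}(d_1,\dots,d_m),\quad d_i=\frac{\kappa^{1-i/m}}{8n}. \tag{8}$$
By (4), $A\in\mathcal A$ with high probability.

Fix a subspace $\mathcal S$ of codimension $N\ge n/2\ge2m$. Then $Y=Q^TZ$ is an $N\times m$ standard Gaussian matrix. Apart from $1$, the eigenvalues of $H_{\mathcal S}$ are $1+e^{y_i}$, where $e^{y_1}>\dots>e^{y_m}$ are the eigenvalues of the Wishart matrix $D^{1/2}Y^TYD^{1/2}$. Put
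$$N_i=N-i+1,\qquad\bar y_i=\log(N_id_i),\qquad\Psi(t)=e^t-1-t .$$

We first show that the $y_i$ stay near the $\bar y_i$ and repel each other. That logarithmic energy governs the probability of clustering is a familiar principle in random matrix theory [1].

**Lemma 5.1.** *We have*
$$\mathbb E\exp\Big(\frac m4\sum_i\Psi(y_i-\bar y_i)\Big)\le2^me^{m^2/(2\ell)},\qquad \mathbb E\prod_{i<j}\Big(1+\frac{j-i}{\ell^2m(y_i-y_j)}\Big)\le e^{nm/(2\ell^2)} .$$

*Proof.* By Bartlett's decomposition [13, Theorem 3.2.14], $Y^TY=R^TR$. Here $R$ is upper triangular with independent entries, $R_{ii}^2\sim\chi^2_{N_i}$, and $R_{ij}$ is standard normal for $i<j$. Write
$$RD^{1/2}=\operatorname{diag}(e^{\bar y_i/2})\,X .$$
By the Gelfand–Naimark theorem [2, Theorem III.4.5], the vector $y-\bar y$ is majorized by the logarithms of the eigenvalues of $X^TX$. Since $\Psi$ is convex,
$$\sum_i\Psi(y_i-\bar y_i)\le\|X\|_F^2-m-\log\det X^TX=\sum_i\Psi\Big(\log\frac{R_{ii}^2}{N_i}\Big)+\sum_{i<j}\frac{\kappa^{-(j-i)/m}}{N_i}R_{ij}^2 .$$

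The variable $\log(R_{ii}^2/N_i)$ has density proportional to $e^{-N_i\Psi/2}$. Because $N_i\ge m$ and $\Psi(2t)\ge2\Psi(t)$, each diagonal term contributes a factor of at most $2$ to the expectation. For the other terms use $\mathbb Ee^{aR_{ij}^2}\le e^{2a}$ for $0\le a\le1/4$, together with $\sum_{i<j}\kappa^{-(j-i)/m}\le m^2/\ell$. This proves the first bound.

By [13, Theorem 3.2.18], the density $f(y)$ of $y$ is proportional to
$$\prod_{i<j}\sinh\frac{y_i-y_j}2\cdot e^{\frac N2\sum_iy_i}\int_{O(m)}e^{-\frac12\operatorname{tr}(D^{-1}U\operatorname{diag}(e^{y_i})U^T)}\,dU .$$
The integral decreases in each $y_i$, and $\sinh(t)/t$ increases for $t>0$. For $y_i'=y_i-i/(\ell^2m)$, the ratio $f(y')/f(y)$ is therefore at least $e^{-nm/(2\ell^2)}$ times the product in the statement. Since $\int f(y')\,dy\le1$, the second bound follows. ∎

Let $\mathcal F$ be a family as in Definition 3.2. By Markov's inequality and a union bound, with high probability every $\mathcal S\in\mathcal F$ satisfies
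$$\frac1m\sum_i\Psi(y_i-\bar y_i)\le\frac{4(c+1)}\ell,\qquad\sum_{i<j}\log\Big(1+\frac{j-i}{\ell^2m(y_i-y_j)}\Big)\le\frac{cm^2}\ell+\frac{nm}{\ell^2}. \tag{9}$$

We restate this in terms of measures. Put
$$\eta=1/\log\ell,\qquad r=\eta^6,\qquad L(s)=\max\{0,\log(r/|s|)\}.$$
For a measure $\sigma$ on $[0,\ell]$ define its *deficit* by
$$\Delta(x)=\max\Big\{0,\,1-\frac{\sigma([x-r,x+r])}{2r}\Big\}\quad\text{for }x\in[0,\ell],$$
and by $\Delta=0$ elsewhere.

**Lemma 5.2.** *Let (9) hold, and let $\sigma$ give mass $\ell/m$ to each $y_i\in[0,\ell]$. Then*
$$\iint_{y\ne y'}L(y-y')\,d\sigma(y)\,d\sigma(y')\le(2c+\eta)\ell,\qquad\int\Delta\,dx\le\ell^{2/3}. \tag{10}$$

*Proof.* Let $\xi_i=|y_i-\bar y_i|$. From $\Psi(t)\ge\Psi(-|t|)$ and Jensen's inequality we get $\sum_i\xi_i=O(m\ell^{-1/2})$. Also,
$$\ell/m\le\bar y_i-\bar y_{i+1}\le(\ell+1)/m,\qquad\bar y_1\ge\ell-3,\qquad\bar y_m<0 .$$
So the measure formed from the $\bar y_i$ has total deficit $O(1)$. Moving one atom by $\xi_i$ changes the total deficit by at most $\ell\xi_i/(mr)$. Discarding the atoms outside $[0,\ell]$ changes it by at most $2r$. Hence $\int\Delta=O(\sqrt\ell/r)$, which proves the second bound.

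Call a pair $i<j$ close if $y_i-y_j\le r$. A close pair satisfies $(j-i)\ell/m\le r+2\max\{\xi_i,\xi_j\}$, so there are $O(rm^2/\ell)$ close pairs. For each of them,
$$L(y_i-y_j)\le\log\Big(1+\frac{j-i}{\ell^2m(y_i-y_j)}\Big)+\log\frac{\ell^2m}{j-i}.$$
The last term is at most $4\log\ell$ if $j-i\ge m/\ell^2$. Its sum over all pairs with $j-i<m/\ell^2$ is $O(m^2\ell^{-2}\log\ell)$. With (9) we get
$$\sum_{i<j}L(y_i-y_j)\le\big(c+O(\eta^5)\big)\,m^2/\ell,$$
which proves the first bound. ∎

In the next two lemmas, $E\subset[1,\kappa]$ is a finite union of nondegenerate compact intervals, and $\log E$ carries a finite measure $\sigma$ without atoms that satisfies (10). We regard $\nu$ as a measure on $\log E$. By (3),
$$g_\vartheta(\cdot,\vartheta)=P_\vartheta*\nu,\qquad P_\vartheta(s)=\frac{\sin\vartheta}{2(\cosh s-\cos\vartheta)},\qquad\int P_\vartheta\,ds=\pi-\vartheta$$
for $0<\vartheta<\pi$. We work on the line $\vartheta=h:=\eta^5$. Note that $\log P_h$ is Lipschitz with constant $O(1/h)$.

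**Lemma 5.3.** *There is a set $\mathcal G\subset[1,\ell-1]$ of measure $\ell-o(\ell)$ such that*
$$\int_{\mathcal G}\frac{dx}{u_\vartheta(x,h)}\le\Big(\frac{2c}\pi+o(1)\Big)\ell .$$

*Proof.* Let $\mathcal G$ be the set of $x\in[1,\ell-1]$ with $P_h*\Delta(x)\le\eta$. By (10) it has the stated measure. Fix $x\in\mathcal G$, write $g=g(x,h)$ and $g'=g_\vartheta(x,h)$, and assume for now that $g/g'\ge\sqrt\eta$. Put $\rho=\eta^4$ and $h_1=\eta^3$.

We claim that
$$L*\nu(y)=(1+o(1))\,g\qquad\text{for }y\in\log E,\ |y-x|\le\rho. \tag{11}$$
For such $y$ we have $g(y,0)=0$. Hence $g(y,h_1)=L_1*\nu(y)$, where
$$L_1(s)=\int_0^{h_1}P_\vartheta(s)\,d\vartheta=\frac12\log\Big(1+\frac{\sin^2(h_1/2)}{\sinh^2(s/2)}\Big).$$
We compare the two kernels.

- If $|y-t|\le2h_1$, then $(L_1-L)(y-t)=O(\log(1/\eta))$, while $1/P_h(x-t)=O(h_1^2/h)=O(\eta)$.
- If $|y-t|>2h_1$, then $L(y-t)=0$ and $L_1(y-t)=O(\eta)P_h(x-t)$.

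Therefore $L*\nu(y)=g(y,h_1)+O(\eta\log(1/\eta))\,g'$. Harnack's inequality gives $g(y,h_1)=(1+O(\eta))g(x,h_1)$. Finally, $P_\vartheta/\sin\vartheta$ decreases in $\vartheta$, so $g(x,h_1)=g+O(\eta)g'$. This proves (11).

The kernel $L$ is a positive mixture of triangular kernels. Hence the form $\langle\mu,\mu'\rangle=\iint L(y-t)\,d\mu(y)\,d\mu'(t)$ is positive semidefinite. Let $w(y)=P_h(x-y)^{1/2}$ for $|y-x|\le\rho$, and $w=0$ otherwise. From $2w(y)w(t)\le w(y)^2+w(t)^2$ and (11) we obtain
$$\langle w\nu,w\nu\rangle\le(1+o(1))\,gg',\qquad\langle w\sigma,w\sigma\rangle\le\mathcal E(x):=\int P_h(x-y)\,(L*\sigma)(y)\,d\sigma(y).$$

The function $P_h$ varies by a factor $1+O(\eta)$ over distances $r$, and its integral over $|s|\le\rho-2r$ is $\pi-o(1)$. So (11) and the definition of $\mathcal G$ give
$$\langle w\sigma,w\nu\rangle\ge(1-o(1))\,g\int_{|y-x|\le\rho-r}P_h(x-y)\,d\sigma(y)\ge(\pi-o(1))\,g .$$
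By the Cauchy–Schwarz inequality, $g/g'\le(1+o(1))\mathcal E(x)/\pi^2$.

For every $x\in\mathcal G$ we thus have
$$1/u_\vartheta(x,h)\le(1+o(1))\,\mathcal E(x)/\pi^2+\sqrt\eta .$$
Since $\int\mathcal E\,dx\le\pi(2c+\eta)\ell$, the lemma follows. ∎

The next lemma turns this averaged bound into a growth rate without losing a constant factor.

**Lemma 5.4.** *We have $g_E(-1)\le\kappa^{-\alpha(c)+o(1)}$.*

*Proof.* By Lemma 5.3 there are points $x_-=o(\ell)$ and $x_+=\ell-o(\ell)$ in $\mathcal G$ with $u_\vartheta(x_\pm,h)\ge1/\ell$. Put
$$\Lambda=u(x_+,\pi)-u(x_-,\pi).$$
We have $g(x_+,h)\le\ell\max P_h$, so Harnack's inequality gives $g(x_+,\pi)\le\kappa^{o(1)}$. As $g(x,\pi)$ increases in $x$, it follows that $g_E(-1)\le e^{-\Lambda}\kappa^{o(1)}$. It remains to show that every limit point $\beta$ of $\Lambda/\ell$, along any sequence of instances with $\ell\to\infty$, is at least $\alpha(c)$.

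The function
$$F(z)=g_E(0)+\int\log(1-e^{z-t})\,d\nu(t),\qquad z=x+i\vartheta,$$
is analytic for $0<\vartheta<2\pi$ and has real part $g$. For $h\le\vartheta\le\pi$ write
$$F=e^{S-i\varphi},\qquad 0\le\varphi<\pi/2 .$$
Then $\varphi$ vanishes exactly on $\vartheta=\pi$. The Cauchy–Riemann equations read $S_x=-\varphi_\vartheta$ and $S_\vartheta=\varphi_x$. Also
$$|\nabla S|=|\nabla\varphi|\le|\nabla u|\le2/h=o(\ell).$$

Consider the rectangle $[x_-,x_+]\times[h,\pi]$. On each of its horizontal segments, $\int S_x\,dx=\Lambda+O(1/h)$. From now on all single integrals are taken on the bottom side. Integrating $\varphi_\vartheta=-S_x$ over the rectangle gives
$$\int\varphi\,dx=(\pi\beta+o(1))\ell .$$
In particular $0\le\beta\le1/2$. Green's formula and the Cauchy–Schwarz inequality give
$$\int\varphi S_x\,dx=\iint|\nabla\varphi|^2+O(1/h)\ge(\pi\beta^2-o(1))\ell .$$
With $\psi=\pi/2-\varphi$ and $\psi_0=\pi/2-\pi\beta$ these relations become
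$$\int\psi\,dx=(\psi_0+o(1))\ell,\qquad\int\psi S_x\,dx\le(\psi_0\beta+o(1))\ell. \tag{12}$$

Since $u=S+\log\sin\psi$, we have $u_\vartheta=S_x\cot\psi-\psi_x$. Therefore
$$\int\psi\tan\psi\cdot u_\vartheta\,dx\le\int\psi S_x\,dx+\int_0^{\psi(x_-,h)}t\tan t\,dt .$$
The last term is at most $\frac\pi2\log(1/\sin\varphi(x_-,h))$. It is $O(\log\ell)$, because
$$\tan\varphi(x_-,h)=\frac1{g(x_-,h)}\int_{-\infty}^{x_-}g_\vartheta(x,h)\,dx$$
is at least a constant times $h\,u_\vartheta(x_-,h)\ge h/\ell$.

Let $\mathcal G'=\mathcal G\cap[x_-,x_+]$. As $u_\vartheta>0$, the Cauchy–Schwarz inequality, Lemma 5.3 and (12) yield
$$\Big(\frac1\ell\int_{\mathcal G'}\sqrt{\psi\tan\psi}\,dx\Big)^2\le\frac{2c}\pi\,\psi_0\beta+o(1).$$
The function $\sqrt{\psi\tan\psi}$ is convex on $[0,\pi/2)$, since $\log(\tan\psi/\psi)$ has nonnegative Taylor coefficients. The mean of $\psi$ over $\mathcal G'$ tends to $\psi_0$. By Jensen's inequality, $\beta>0$ and
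$$\psi_0\tan\psi_0\le\frac{2c}\pi\,\psi_0\beta .$$
Hence $\beta=1/2$ or $\beta\tan(\pi\beta)\ge\pi/(2c)$. In both cases $\beta\ge\alpha(c)$. ∎

We can now prove the lower bound.

**Theorem 5.5.** *Let $\varepsilon>0$, and let $\kappa$ be sufficiently large. Let $\mathcal F$ be any family of at most $\exp(cm^2/\ell)$ subspaces of dimension at most $n/2$. Then, with high probability, the matrix (8) lies in $\mathcal A$ and*
$$T(A,\mathcal S)\ge\kappa^{\alpha(c)-\varepsilon}\qquad\text{for all }\mathcal S\in\mathcal F .$$

*Proof.* It suffices to show that (9) implies the bound for large $n$. Suppose that it does not, and keep $\kappa$ fixed. By Lemmas 2.1 and 5.2, for infinitely many $n$ there are a measure $\sigma_n$ satisfying (10) and a polynomial $p_n$ of degree at most $T=\lfloor\kappa^{\alpha(c)-\varepsilon}\rfloor$ such that
$$p_n(0)=1,\qquad\big|p_n\big(1/(1+e^y)\big)\big|\le\tau\quad\text{for }y\in\operatorname{supp}\sigma_n. \tag{13}$$

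Pass to a weak limit $\sigma$. For each truncation of $L$, the diagonal contributes $O(1/m)$ to the energy of $\sigma_n$. So $\sigma$ satisfies the first bound in (10) with the diagonal included. In particular it has no atoms, and the second bound in (10) passes to the limit as well.

The support of $\sigma$ is infinite. By interpolation at $T+1$ points, the coefficients of the $p_n$ are therefore bounded. A limit $p$ of the $p_n$ satisfies (13) on $\operatorname{supp}\sigma$.

Let $E$ be the set of $\omega\in[1,\kappa]$ with $|p(1/(1+\omega))|\le\tau$, without its isolated points. It is a finite union of intervals, and $\log E$ carries $\sigma$. Let $E^*$ be its image under $\omega\mapsto1/(1+\omega)$. Green's function is symmetric in its argument and its pole, and it is invariant under Möbius maps. Hence $g_{E^*}(0)=g_E(-1)$.

The Bernstein–Walsh inequality $|p(0)|\le e^{Tg_{E^*}(0)}\max_{E^*}|p|$ and Lemma 5.4 now give
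$$T\ge\frac{\log(1/\tau)}{g_E(-1)}\ge\kappa^{\alpha(c)-o(1)} .$$
For large $\kappa$ this is a contradiction. ∎

Theorems 4.5 and 5.5 together determine the exponent.

**Corollary 5.6.** *For fixed $K\ge1$, $0<\gamma\le1/4$, $0<\tau<1$ and $c>0$,*
$$\lim_{\kappa\to\infty}\liminf_{n\to\infty}\frac{\log T_n(\kappa,c)}{\log\kappa}=\lim_{\kappa\to\infty}\limsup_{n\to\infty}\frac{\log T_n(\kappa,c)}{\log\kappa}=\alpha(c).$$

**Remark 5.7.** The two bounds meet because the harmonic function $e^{\alpha x}\cos(\alpha(\pi-\vartheta))$ is extremal in the proofs of both Lemma 4.1 and Lemma 5.4. Equation (2) says that it satisfies the Robin condition $g=(2c/\pi)\,g_\vartheta$ at $\vartheta=0$.

## 6. Conclusions

The perturbation bound of Kahl and Rittich leads to order $m^2\log\kappa$ bits, and this order is necessary for any power saving in the worst-case effective condition number. For the worst-case number of iterations the transition occurs at order $m^2/\log\kappa$ bits. In the limit considered here, $\kappa^{\alpha+o(1)}$ iterations with $0<\alpha<1/2$ cost
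$$\Big(\frac{\pi\cot(\pi\alpha)}{2\alpha\log2}+o(1)\Big)\frac{m^2}{\log\kappa}\quad\text{bits}.$$
For example, halving the exponent from $1/2$ to $1/4$ takes $c=2\pi$. The exponent tends to $1/2$ as $c\to0$ and to $0$ as $c\to\infty$.

The upper bound counts only the index of a subspace in a random family. It does not supply an efficient way to find or decode that subspace. The lower bound applies to every such encoding, but it concerns deflated CG without an additional preconditioner, and the hard matrices are dense.
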